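\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{restatedinner}{\restatedname}
\newcommand{\restatedname}{}
\newenvironment{restated}[1]{\renewcommand{\restatedname}{#1}\begin{restatedinner}}{\end{restatedinner}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathcal{N}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{A Midpoint Proof of Stability for Accelerated Learning\\ with Adversarial Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum methods can diverge when the data change from one iteration to the next. Gaudio, Annaswamy, Moreu, Bolender and Gibson proved that a normalized and regularized Nesterov-type method, the higher order tuner, is stable for every sequence of regressors. Their proof expands the increment of a Lyapunov function over several pages. In this paper we bound the same increment in under a page. The gradient term in the increment is exactly a difference of two values of the objective, because the midpoint rule is exact for the gradient of a quadratic. Convexity and the Cauchy--Schwarz inequality do the rest. The argument treats the regularized and unregularized tuners together, and gives the full theorem with a larger range of gains and better constants. A short proof of the accelerated rate for constant regressors is also included.
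\end{abstract}

\section{Introduction}

Gradient methods with momentum \citep{Polyak,Nesterov83} owe their popularity to fast convergence on a fixed convex objective. In adaptive filtering and control \citep{Goodwin} the objective is built from streaming regressors, and the first question is whether the iterates stay bounded. For Nesterov's method with its usual gains they need not, even when all the objectives share a minimizer \citep{Assran}.

Higher order tuners \citep{Morse,Evesque} are momentum methods that come with a Lyapunov function independent of the regressor. \citet{Gaudio} introduced a discrete time tuner for linear regression with an $\ell_2$ regularizer. Their main theorem states that the Lyapunov function approaches a bounded interval exponentially fast, whatever the regressors are. The proof separates the loss from the regularizer and tracks all the resulting cross terms. It is a chain of eighteen displayed relations, most of them many lines long, and ends with eight completed squares.

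The analysis has been revisited several times. \citet{McDonald} extend the expansion to noisy outputs, with the same gains and constants. \citet{Cui} rework it without the regularizer and enlarge the range of gains. \citet{Moreu} treat smooth convex and strongly convex losses with a common minimizer. \citet{Gibson} give the most streamlined proofs that we know of, by passing to a different recursion with one gradient per step and completing a square. Their Lyapunov inequalities for smooth convex costs also assume a common minimizer. That assumption fails for the regularized objective, whose minimizer moves with the regressor. To our knowledge, the original expansion and its noisy version are the only existing proofs of the main theorem.

\begin{table}[t]
\caption{Stability analyses of Algorithm \ref{alg} with time-varying regressors.}
\label{tab}
\centering
\small
\begin{tabular}{llcl}
\toprule
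Analysis & Method & Regularization & Upper bound on $\gamma$\\
\midrule
\citet{Gaudio} & Expansion & $0\le\mu<1$ & $\beta(2-\beta)/\big(16+\beta^2+\mu\frac{57\beta+1}{16\beta}\big)$\\
\citet{McDonald} & Expansion & $0<\mu<1$ & as above\\
\citet{Moreu} & Convexity bounds & $\mu=0$ & $\beta(2-\beta)/(8+\beta)$\\
\citet{Cui} & Expansion & $\mu=0$ & $\beta(2-\beta)/(8+\beta^2)$\\
This paper & Midpoint identity & $\mu\ge0$ & $\beta/(4+5\mu)$\\
\bottomrule
\end{tabular}
\end{table}

This paper gives a short proof of that theorem, for the same algorithm and the same Lyapunov function. We write each iterate as the midpoint of two auxiliary points and estimate the increment through the values of the objective at those points. The gradient is never split into a loss part and a regularizer part, so the cross terms of the original proof do not arise. The minimizer of the regularized objective is never used. Table \ref{tab} compares the outcome with earlier analyses, all of whose gain ranges in the table are contained in ours.

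Our contributions are: (i) a short, self-contained proof of the main stability theorem of \citet{Gaudio} and of its unregularized companion, (ii) an increment bound whose constants do not depend on the momentum parameter, and (iii) a repair of the last step of the original proof, which is valid only for large initial values of the Lyapunov function. For completeness we also derive the accelerated rate for constant regressors, by a standard technique.

\section{Problem setting}
\label{s:setting}

We keep the notation of \citet{Gaudio}. The norm $\nm{\cdot}$ is Euclidean, $\Delta V_k=V_{k+1}-V_k$, and $\ell_2$ and $\ell_\infty$ are the spaces of square summable and of bounded sequences.

At step $k$ the learner sees a regressor $\phi_k\in\mathbb{R}^N$ and the output $y_k=\phi_k^T\theta^*$, where $\theta^*\in\mathbb{R}^N$ is unknown. The regressors are arbitrary. In particular they may be unbounded and may depend on earlier estimates. The squared loss and its normalized version are
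\begin{equation}\label{e:loss}
L_k(\theta)=\tfrac12(\phi_k^T\theta-y_k)^2,\qquad
\bar f_k(\theta)=\frac{L_k(\theta)}{\N_k},\qquad \N_k=1+\nm{\phi_k}^2 .
\end{equation}
With $A_k=\phi_k\phi_k^T/\N_k$ we have
\begin{equation}\label{e:quad}
\bar f_k(\theta)=\tfrac12(\theta-\theta^*)^TA_k(\theta-\theta^*),\qquad 0\preceq A_k\preceq I.
\end{equation}

\begin{remark}
The regressors enter our estimates only through \eqref{e:quad}. The rank of $A_k$ plays no role, so the proofs also apply to vector outputs.
\end{remark}

\section{The higher order tuner}
\label{s:tuner}

\subsection{Augmented objective function}

Given an initial estimate $\theta_0$ and a weight $\mu\ge0$, the tuner works with
\begin{equation}\label{e:f}
f_k(\theta)=\bar f_k(\theta)+\frac{\mu}{2}\nm{\theta-\theta_0}^2 .
\end{equation}
This is a nonnegative convex quadratic whose Hessian is at most $(1+\mu)I$.

\subsection{Discrete time algorithm}

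Algorithm \ref{alg} updates the estimate $\theta_k$ together with an auxiliary state $\vartheta_k$.

\begin{algorithm}[h]
\caption{Higher order tuner \citep{Gaudio}}
\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\theta_0,\vartheta_0\in\mathbb{R}^N$ and gains $\gamma,\beta,\mu$
\FOR{$k=0,1,2,\ldots$}
\STATE Observe $(\phi_k,y_k)$ and form $f_k$ as in \eqref{e:f}
\STATE $\bar\theta_k=\theta_k-\gamma\beta\nabla f_k(\theta_k)$
\STATE $\theta_{k+1}=(1-\beta)\bar\theta_k+\beta\vartheta_k$
\STATE $\vartheta_{k+1}=\vartheta_k-\gamma\nabla f_k(\theta_{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following link with Nesterov's method is needed only in Section \ref{s:rate}. We make the initialization explicit.

\begin{prop}[\citealp{Gaudio}]\label{p:nesterov}
Let $\phi_k\equiv\phi$, so that $f_k\equiv f$, and let $\vartheta_0=\bar\theta_0$. Put $\bar\alpha=\gamma\beta$, $\bar\beta=1-\beta$ and $\nu_0=\theta_0$. Then the estimates of Algorithm \ref{alg} satisfy
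\begin{equation}\label{e:nesterov}
\theta_{k+1}=\nu_k-\bar\alpha\nabla f(\nu_k),\qquad
\nu_{k+1}=(1+\bar\beta)\theta_{k+1}-\bar\beta\theta_k .
\end{equation}
\end{prop}

\section{Stability and asymptotic convergence}
\label{s:stability}

This section states the two stability theorems of \citet{Gaudio} for Algorithm \ref{alg}, followed by the inequality from which we derive both. The proofs are in Appendix \ref{a:stability}. All three statements hold for arbitrary regressors and initial conditions, and concern the function
\begin{equation}\label{e:V}
V_k=\frac1\gamma\nm{\vartheta_k-\theta^*}^2+\frac1\gamma\nm{\theta_k-\vartheta_k}^2 ,
\end{equation}
which those authors adapted from \citet{Morse} and \citet{Evesque}. The first theorem covers the tuner without regularization.

\begin{theorem}[\citealp{Gaudio}]\label{t:zero}
Let $\mu=0$, $0<\beta<1$ and $0<\gamma\le\frac{\beta(2-\beta)}{16+\beta^2}$. Then $\Delta V_k\le-L_k(\theta_{k+1})/\N_k\le0$, $V\in\ell_\infty$, and $\sqrt{L_k(\theta_{k+1})/\N_k}\in\ell_2\cap\ell_\infty$. For bounded regressors, $L_k(\theta_{k+1})\to0$.
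\end{theorem}

The second is their main theorem, given here with its original constants.

\begin{theorem}[\citealp{Gaudio}]\label{t:main}
Let $0<\mu<1$, $0<\beta<1$ and
\begin{equation}\label{e:oldgain}
0<\gamma\le\frac{\beta(2-\beta)}{16+\beta^2+\mu\frac{57\beta+1}{16\beta}} .
\end{equation}
Put $c_1=\frac{10}{16}\gamma\beta\in(0,1)$ and $c_2=\frac{3570\beta+896}{224\beta}\nm{\theta_0-\theta^*}^2$. Then
\begin{equation}\label{e:oldinc}
\Delta V_k\le-\frac{L_k(\theta_{k+1})}{\N_k}-\mu c_1V_k+\mu c_2 ,
\end{equation}
and $\Delta V_k<0$ off the compact set $D=\{V\le c_2/c_1\}$. Moreover
\begin{equation}\label{e:exp}
V_k\le\exp(-\mu c_1k)\Big(V_0-\frac{c_2}{c_1}\Big)+\frac{c_2}{c_1},
\end{equation}
so that $V$, $\vartheta-\theta^*$ and $\theta-\vartheta$ belong to $\ell_\infty$.
\end{theorem}

We prove the following stronger bound on the increment.

\begin{theorem}\label{t:new}
Let $\mu\ge0$, $0<\beta\le1$ and $0<\gamma\le\frac{\beta}{4+5\mu}$. Then
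\begin{equation}\label{e:newinc}
\Delta V_k\le-\frac{L_k(\theta_{k+1})}{\N_k}-\frac34\mu\gamma V_k+7\mu\nm{\theta_0-\theta^*}^2 .
\end{equation}
\end{theorem}

\begin{remark}
The idea of the proof is as follows. Just before $\vartheta$ is updated, the two vectors measured by $V$ are $z=\vartheta_k-\theta^*$ and $w=\theta_{k+1}-\vartheta_k$. The gradient is evaluated at $\theta^*$ plus their sum, and it enters $\Delta V_k$ paired with their difference. Since $f_k$ is quadratic,
\[
2\nabla f_k(\theta^*+w+z)^T(w-z)=f_k(\theta^*+2w)-f_k(\theta^*+2z).
\]
The first value on the right is absorbed by the damping in line 5 of Algorithm \ref{alg}. The second has the favorable sign.
\end{remark}

\begin{remark}
For $\mu>0$, Theorem \ref{t:new} gives $\limsup_k V_k\le\frac{28}{3\gamma}\nm{\theta_0-\theta^*}^2$. The level $c_2/c_1$ is larger by a factor of order $\beta^{-2}$. Our bound is optimal up to an absolute constant: if $\phi_k\equiv0$ and $\vartheta_0=\theta_0$, the iterates do not move and $V_k=\frac1\gamma\nm{\theta_0-\theta^*}^2$.
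\end{remark}

\begin{remark}
The original proof obtains \eqref{e:exp} by replacing $(1-\mu c_1)^k$ with $\exp(-\mu c_1k)$ in front of $V_0-c_2/c_1$. This requires $V_0\ge c_2/c_1$, which fails for instance when $\vartheta_0=\theta_0\ne\theta^*$. The slack in \eqref{e:newinc} lets us prove \eqref{e:exp} for every $V_0$.
\end{remark}

\section{Accelerated convergence rates with constant regressors}
\label{s:rate}

Now let $\phi_k\equiv\phi$ and drop the index from $L_k$, $\N_k$ and $A_k$. Note that $L(\theta^*)=0$. \citet{Gaudio} deduce two iteration bounds from the general estimate sequence analysis of Nesterov's method \citep{Nesterov18}. Both are contained in the next lemma, which is proved directly in Appendix \ref{a:rate}.

\begin{lemma}\label{l:rate}
Let $\mu>0$, $\kappa=1+1/\mu$, $\bar\alpha=1/(1+\mu)$, $\bar\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\nu_0=\theta_0$. Then the iterates of \eqref{e:nesterov} satisfy
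\begin{equation}\label{e:rate}
\frac{L(\theta_k)}{\N}\le\Big(\exp\big(-2k/\sqrt\kappa\big)+\frac\mu4\Big)\nm{\theta_0-\theta^*}^2 .
\end{equation}
In particular, let $\mu=\epsilon/\Psi$ with $\epsilon,\Psi>0$, and let $k\ge\sqrt{1+\Psi/\epsilon}\,\log(2+\Psi/\epsilon)$. Then $L(\theta_k)/\N\le\epsilon$ if $\Psi\ge\nm{\theta_0-\theta^*}^2$, and $L(\theta_k)\le\epsilon$ if $\Psi\ge\N\nm{\theta_0-\theta^*}^2$.
\end{lemma}

\begin{remark}
The technique used for Lemma \ref{l:rate} is not new. Treating each eigendirection separately is standard \citep{ODonoghue}, and quadratic invariants of the resulting recurrence are used by \citet{Orvieto}, building on \citet{Flammarion}.
\end{remark}

\begin{remark}
As in \citet{Gaudio}, stability and acceleration are proved for different gains. Lemma \ref{l:rate} corresponds to $\gamma\beta=1/(1+\mu)$, which is outside the range of Theorem \ref{t:new}.
\end{remark}

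\appendix
\section*{Appendix}

\paragraph{Organization of the appendix.}
Appendix \ref{a:prelim} recalls two elementary facts. Appendix \ref{a:stability} proves the three stability theorems. Appendix \ref{a:rate} deals with constant regressors and is independent of the other two.

\section{Preliminaries}
\label{a:prelim}

For all $x,x'\in\mathbb{R}^N$,
\begin{align}
f_k(x)-f_k(x')&=\nabla f_k\big(\tfrac{x+x'}2\big)^T(x-x'),\label{e:mid}\\
\nm{\nabla f_k(x)}^2&\le2(1+\mu)f_k(x).\label{e:self}
\end{align}
The midpoint rule \eqref{e:mid} holds because the Taylor expansions of $f_k(x)$ and $f_k(x')$ about the midpoint have the same quadratic term. Inequality \eqref{e:self} is the familiar self-bounding property of nonnegative smooth functions (see, e.g., \citealp{Srebro}). It follows from
\[
0\le f_k\Big(x-\frac{\nabla f_k(x)}{1+\mu}\Big)\le f_k(x)-\frac{\nm{\nabla f_k(x)}^2}{2(1+\mu)} .
\]

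\section{Stability proofs}
\label{a:stability}

Throughout, $d=\theta_0-\theta^*$.

\subsection{The increment bound}

\begin{restated}{Theorem \ref{t:new} (restated)}
If $\mu\ge0$, $0<\beta\le1$ and $0<\gamma\le\beta/(4+5\mu)$, then
$\Delta V_k+\bar f_k(\theta_{k+1})\le-\frac34\mu\gamma V_k+7\mu\nm d^2$.
\end{restated}

\begin{proof}
Fix $k$. Put $g=\nabla f_k(\theta_k)$, $h=\nabla f_k(\theta_{k+1})$ and
\[
z=\vartheta_k-\theta^*,\qquad u=\theta_k-\vartheta_k,\qquad w=\theta_{k+1}-\vartheta_k,\qquad F(v)=f_k(\theta^*+2v)\ge0 .
\]
By \eqref{e:V} and Algorithm \ref{alg},
\[
\gamma V_k=\nm z^2+\nm u^2,\qquad
\gamma V_{k+1}=\nm{z-\gamma h}^2+\nm{w+\gamma h}^2,\qquad
w=(1-\beta)(u-\beta\gamma g).
\]
The point $\theta_k$ is the midpoint of $\theta^*+2z$ and $\theta^*+2u$, and $\theta_{k+1}$ is the midpoint of $\theta^*+2z$ and $\theta^*+2w$. So \eqref{e:mid} gives $2h^T(w-z)=F(w)-F(z)$, and
\begin{equation}\label{e:A}
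\Delta V_k=F(w)-F(z)+\tfrac1\gamma\big(\nm w^2-\nm u^2\big)+2\gamma\nm h^2 .
\end{equation}

By Cauchy--Schwarz, $\nm w^2\le(1-\beta)^2(1+\beta^2)(\nm u^2+\gamma^2\nm g^2)$. As $(1-\beta^2)(1+\beta^2)\le1$, it follows that $(1+\beta)\nm w^2\le(1-\beta)(\nm u^2+\gamma^2\nm g^2)$, that is,
\begin{equation}\label{e:B}
\tfrac1\gamma\big(\nm w^2-\nm u^2\big)\le-\tfrac\beta\gamma\big(\nm w^2+\nm u^2\big)+(1-\beta)\gamma\nm g^2 .
\end{equation}

By \eqref{e:self} and the bound on $\gamma$, we have $2\gamma\nm{\nabla f_k}^2\le\beta f_k\le f_k$. This, with convexity of $f_k$ and $\bar f_k$ at the midpoints above, gives
\begin{align}
2\gamma\nm h^2+(1-\beta)\gamma\nm g^2&\le\beta f_k(\theta_{k+1})+(1-\beta)f_k(\theta_k)\le\tfrac12\big(F(z)+F(w)+F(u)\big),\label{e:C}\\
\bar f_k(\theta_{k+1})&\le\tfrac12\big(F(z)-\tfrac\mu2\nm{2z-d}^2\big)+\tfrac12F(w).\label{e:D}
\end{align}
When \eqref{e:A}--\eqref{e:D} are added, the gradients and $F(z)$ cancel:
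\begin{equation}\label{e:E}
\Delta V_k+\bar f_k(\theta_{k+1})\le
\Big[2F(w)-\tfrac\beta\gamma\nm w^2\Big]+\Big[\tfrac12F(u)-\tfrac\beta\gamma\nm u^2\Big]-\tfrac\mu4\nm{2z-d}^2 .
\end{equation}

Finally, \eqref{e:quad} and the Cauchy--Schwarz bound $\nm{2v-d}^2\le5(\nm v^2+\nm d^2)$ give
\[
2F(v)\le4\nm v^2+\mu\nm{2v-d}^2\le\tfrac\beta\gamma\nm v^2+5\mu\nm d^2\qquad\text{for every }v.
\]
Also $\beta/\gamma\ge\mu$ and $\nm{2z-d}^2=3\nm z^2-3\nm d^2+\nm{z-2d}^2$. The three terms on the right of \eqref{e:E} are therefore at most
\[
5\mu\nm d^2,\qquad \tfrac54\mu\nm d^2-\tfrac34\mu\nm u^2,\qquad \tfrac34\mu\nm d^2-\tfrac34\mu\nm z^2,
\]
and these sum to $7\mu\nm d^2-\frac34\mu\gamma V_k$.
\end{proof}

\subsection{The tuner without regularization}

\begin{proof}[Proof of Theorem \ref{t:zero}]
Here $\gamma\le\beta/8$, so Theorem \ref{t:new} gives $\Delta V_k\le-L_k(\theta_{k+1})/\N_k$. Summing yields $V_k\le V_0$ and $\sum_kL_k(\theta_{k+1})/\N_k\le V_0$. The terms of this series are bounded and tend to zero. If the regressors are bounded, so is $\N_k$, and then $L_k(\theta_{k+1})\to0$.
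\end{proof}

\subsection{The tuner with regularization}

\begin{proof}[Proof of Theorem \ref{t:main}]
Condition \eqref{e:oldgain} and $\mu<1$ give $\gamma\le\beta/(8+\mu)\le\beta/(4+5\mu)$, so Theorem \ref{t:new} applies. Since $c_1\le\frac34\gamma$ and $c_2\ge14\nm d^2$, it yields
\[
\Delta V_k\le-\frac{L_k(\theta_{k+1})}{\N_k}-\mu c_1V_k+\frac{\mu c_2}2 .
\]
This implies \eqref{e:oldinc}, and $\Delta V_k<0$ whenever $V_k>c_2/c_1$. For $a=\mu c_1\in(0,1)$ we have $1-a\le e^{-a}\le1-a/2$, so
\[
V_{k+1}\le(1-a)V_k+\frac a2\,\frac{c_2}{c_1}\le e^{-a}V_k+(1-e^{-a})\frac{c_2}{c_1}.
\]
Induction on $k$ gives \eqref{e:exp}. The boundedness claims follow from \eqref{e:exp} and \eqref{e:V}.
\end{proof}

\section{Non-asymptotic convergence rate proofs}
\label{a:rate}

\subsection{Reduction to Nesterov's method}

\begin{proof}[Proof of Proposition \ref{p:nesterov}]
The choice $\vartheta_0=\bar\theta_0$ gives $\theta_1=\bar\theta_0=\nu_0-\bar\alpha\nabla f(\nu_0)$. For $k\ge0$, line 5 of the algorithm reads $\beta\vartheta_k=\theta_{k+1}-\bar\beta\bar\theta_k$. Lines 6 and 4 then give $\beta\vartheta_{k+1}=\bar\theta_{k+1}-\bar\beta\bar\theta_k$. Hence $\theta_{k+2}=(1+\bar\beta)\bar\theta_{k+1}-\bar\beta\bar\theta_k$. This equals $\nu_{k+1}-\bar\alpha\nabla f(\nu_{k+1})$, because the map $\theta\mapsto\theta-\bar\alpha\nabla f(\theta)$ is affine.
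\end{proof}

\subsection{The accelerated rate}

\begin{proof}[Proof of Lemma \ref{l:rate}]
In an orthonormal eigenbasis of $A$, the recursion \eqref{e:nesterov} decouples and both sides of \eqref{e:rate} are sums over coordinates. We may thus assume that $N=1$ and $A=\lambda\in[0,1]$. With $d=\theta_0-\theta^*$, the minimizer of $f$ is $p=\theta^*+\mu d/(\lambda+\mu)$. Put $x_k=\theta_k-p$ and $x_{-1}=x_0=\lambda d/(\lambda+\mu)$.

Let $q=1/\sqrt\kappa$ and $\rho=1-q$. Then $1-\bar\alpha(\lambda+\mu)=(1-\lambda)(1-q^2)$ and $\bar\beta=(1-q)/(1+q)$, so \eqref{e:nesterov} becomes $x_{k+1}=(1-\lambda)(2\rho x_k-\rho^2x_{k-1})$. In terms of $s_k=x_k-\rho x_{k-1}$,
\[
x_{k+1}=\rho(1-\lambda)(x_k+s_k),\qquad s_{k+1}=\rho\big((1-\lambda)s_k-\lambda x_k\big).
\]
Let $E_k=\lambda x_k^2+(1-\lambda)s_k^2$. On substituting, the terms in $x_ks_k$ cancel and $E_{k+1}=\rho^2(1-\lambda)E_k$. Since $s_0=qx_0$, we have $E_0\le x_0^2\le d^2$, and so $\lambda x_k^2\le\rho^{2k}d^2$. Using $(\lambda+\mu)^2\ge4\lambda\mu$,
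\[
\frac\lambda2(\theta_k-\theta^*)^2\le\lambda x_k^2+\frac{\lambda\mu^2d^2}{(\lambda+\mu)^2}\le\Big(\rho^{2k}+\frac\mu4\Big)d^2 .
\]
As $0<\rho\le e^{-q}$, this proves \eqref{e:rate}.

If $\mu=\epsilon/\Psi$, the condition on $k$ reads $k\ge\sqrt\kappa\log(2+1/\mu)$. Then $\exp(-2k/\sqrt\kappa)\le(2+1/\mu)^{-2}\le\mu/8$, and \eqref{e:rate} gives $L(\theta_k)/\N\le\epsilon\nm{\theta_0-\theta^*}^2/\Psi$. Both iteration bounds follow.
\end{proof}

\end{document}
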